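# AVERAGING WITH ILL-CONDITIONED, DATA-DEPENDENT MATRIX GAINS IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic approximation (SA) is often run with an estimated Jacobian, or another data-dependent matrix gain, and its iterates are then averaged. Efficiency is usually proved for a scalar step size multiplied by a preconditioner that converges or stays well conditioned. We remove this structure. For iterates that converge to a regular root under martingale noise, we prove the efficient functional central limit theorem under three conditions on the gains: a resolvent bound, a weighted variation condition, and a size condition. The gains may be nonsymmetric, may depend on the current observation, and may have condition numbers tending to infinity. With more than two noise moments we also obtain the exact law of the iterated logarithm.

Two applications follow. When the Jacobian has a positive definite symmetric part, and the inverse gains are positive definite, nondecreasing and large enough, increments of size $o(1/\log n)$ preserve efficiency. Increments of size $c/\log n$ can destroy it, for every $c>0$. Also, for smooth problems with bounded gradient observations, averaged full-matrix AdaGrad with exponent in $(1/2,1)$ is efficient even when the noise covariance is singular.

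## 1 INTRODUCTION

We consider the problem of finding a zero $z^*$ of a function $h:\mathbb R^q\to\mathbb R^q$ that is observed with noise. With a matrix gain and averaging, the iteration of Robbins and Monro (1951) reads

$$Z_n=Z_{n-1}-\Lambda_n\tilde h_n,\qquad \tilde h_n=h(Z_{n-1})+\varepsilon_n,\qquad Y_n=\frac1{n+1}\sum_{k=0}^nZ_k. \tag{1}$$

Let $H$ be the Jacobian of $h$ at $z^*$, and let $\Gamma$ be the limiting noise covariance. For slowly decreasing scalar gains, Ruppert (1988) and Polyak and Juditsky (1992) showed that the average is *efficient*, that is,

$$\sqrt n\,(Y_n-z^*)\xrightarrow{D}\mathcal N(0,\Sigma),\qquad \Sigma=H^{-1}\Gamma H^{-T}. \tag{2}$$

Hashemi and Pasupathy (2012) combined averaging with derivative estimation. Their Theorem 2 asserts (2), and almost sure convergence, for $\Lambda_n=\gamma_n\bar H_n^{-1}$. Their main requirements are that $\bar H_n$ be consistent for $H$ and that $n(I-\Lambda_n^{-1}\Lambda_{n+1})\to\alpha I$ with $1/2<\alpha<1$.

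Later work has kept the form $\Lambda_n=\gamma_nP_n$. Leluc and Portier (2023) and Boyer and Godichon-Baggioni (2023) treat convergent preconditioners $P_n$. Godichon-Baggioni, Lu, and Portier (2024) prove efficiency for a variant of full-matrix AdaGrad when $\Gamma$ is positive definite.

The closest result is that of An and Huo (2026a), who do not need $P_n$ to converge. For strongly convex minimization with $\gamma_n\propto n^{-\alpha}$, they obtain (2) when $P_n$ is predictable and positive definite, $P_n^{-1}$ is bounded, and $\|P_n^{-1}-P_{n-1}^{-1}\|=O(n^{-\beta})$ with $\beta>(1+\alpha)/2$. They also assume $\mathbb E\|Z_n-z^*\|^2=O(n^{-\alpha})$, which they verify under two-sided bounds on $P_n$. An and Huo (2026b) add momentum.

In these results a single scalar step size sets the scale of the preconditioned step. Mokkadem and Pelletier (2006) prove efficiency with two step-size scales, but the steps are deterministic and act on two fixed blocks of coordinates. A gain learned from data can have several scales, with random sizes and moving directions. AdaGrad's gain, for example, becomes arbitrarily ill conditioned when $\Gamma$ is singular and nonzero. This suggests three questions.

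**Q.1** Does (2) hold for data-dependent matrix gains with no bound on their condition numbers?

**Q.2** How large are the fast timescale errors $Z_n-z^*$ in the different directions?

**Q.3** How quickly may such a gain change?

We answer Q.2 first. Write $M_n=\Lambda_n^{-1}$. Suppose that the iterates converge and that the noise, stability, variation and size conditions of Section 2.1 hold. Theorem 1 shows that the error along a singular direction of $M_n$ with singular value $m$ is then, on time average, at most of order $m^{-1/2}$. The proof uses two Lyapunov functions whose constants do not depend on the condition number.

Theorem 2 answers Q.1. Under the same conditions the average has the $\sqrt n$ rate, and it is efficient if a weighted sum of squared increments of $M_n$ tends to zero. With more than two noise moments it obeys the exact law of the iterated logarithm. (See Pelletier (2000) for almost sure results with scalar gains.) The theorem contains that of Hashemi and Pasupathy, once their limits are read almost surely and a Lindeberg condition is added. It also contains the central limit theorem of An and Huo (2026a) for preconditioners with two-sided bounds.

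For Q.3, recall that the condition of Polyak and Juditsky on deterministic scalar gains amounts to $M_n-M_{n-1}\to0$. Its matrix analogue is insufficient, even for nondecreasing positive definite $M_n$. Within that class, when $H+H^T\succ0$ and the size condition holds, $o(1/\log n)$ is sufficient and $O(1/\log n)$ is not (Corollary 2 and Theorem 3).

Section 2.1 states the assumptions. Sections 2.2 and 2.3 treat the fast and the averaged iterates. Section 2.4 gives applications, Section 2.5 proves sharpness, and Section 3 concludes.

## 2 MAIN RESULTS

Throughout, $Z_n$, $\varepsilon_n$ and the invertible matrix $\Lambda_n$ in (1) are adapted to a filtration $(\mathscr F_n)$. In particular, $\Lambda_n$ may depend on $\varepsilon_n$. We fix a nonrandom invertible $\Lambda_0$ and put

$$M_n=\Lambda_n^{-1},\qquad \Delta_n=Z_n-z^*,\qquad r_n=h(Z_{n-1})-H\Delta_{n-1}.$$

### 2.1 Assumptions and Notation

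We write $\|\cdot\|$ for the Euclidean and operator norms, $|M|=(M^TM)^{1/2}$, and $\mathbb E_n=\mathbb E(\cdot\mid\mathscr F_n)$. The symbol $\asymp$ denotes two-sided bounds up to constants, in the semidefinite order for matrices. Let $\mathcal S_K$ be the set of invertible real matrices $M$ such that

$$sM+H\text{ is invertible and }\|(sM+H)^{-1}\|\le K\quad\text{for all complex }s\text{ with }\operatorname{Re}s\ge0 .$$

Unless stated otherwise, the following conditions hold almost surely and their bounds may be random.

**A.1** For a nonrandom invertible $H$ and some $\eta\in(1,2]$, we have $h(z)=H(z-z^*)+O(\|z-z^*\|^\eta)$ near $z^*$. Moreover, $Z_n\to z^*$.

**A.2** $\mathbb E_{n-1}\varepsilon_n=0$, and the finite matrices $\mathbb E_{n-1}\varepsilon_n\varepsilon_n^T$ converge to a nonrandom $\Gamma$, which may be singular. For each $\delta>0$,
$$n^{-1}\sum_{k\le n}\mathbb E_{k-1}\big[\|\varepsilon_k\|^21\{\|\varepsilon_k\|>\delta\sqrt n\}\big]\to0\quad\text{in probability.}$$

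**A.3** (Stability.) For some $K$, we have $M_n\in\mathcal S_K$ for all large $n$.

**A.4** (Variation.) There are adapted matrices $F_n,B_n$ with
$$M_n-M_{n-1}=F_n|M_{n-1}|^{1/2}+B_nM_{n-1},\qquad \sup_n\sum_{n<k\le2n}\big(\|F_k\|^2+\|B_k\|\big)<\infty .$$

**A.5** (Size.) $\|M_n\|=o(n)$, and at least one of the following holds:

(a) $\|\Lambda_n\|=o(n^{-1/\eta})$;

(b) $\sup_n\|\Lambda_n\|<\infty$ and $\sum_{k\le n}\|\Delta_k\|^2=o(n^{1-1/\eta})$.

Some conclusions use one of two further conditions:

$$\sum_{n<k\le 2n}\|F_k\|^2\to0\quad\text{a.s.}, \tag{3}$$

$$\sup_n\mathbb E_{n-1}\|\varepsilon_n\|^p<\infty\quad\text{a.s., for some }p>2. \tag{4}$$

Condition A.3 replaces both consistency of the derivative estimator and bounded conditioning. It holds in two basic cases.

*Symmetric gains.* Suppose $H+H^T\succeq2\mu I$ with $\mu>0$. Then every symmetric positive definite $M$ lies in $\mathcal S_{1/\mu}$, because $\operatorname{Re}\,x^*(sM+H)x\ge\mu\|x\|^2$.

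*Approximate Newton gains.* Suppose $M=\bar H/\gamma$, with $\gamma>0$ and $\|\bar HH^{-1}-I\|\le\vartheta<1$. For $s'=s/\gamma$,
$$sM+H=\big[(1+s')I+s'(\bar HH^{-1}-I)\big]H .$$
Since $|1+s'|\ge\max(1,|s'|)$, we may take $K=\|H^{-1}\|/(1-\vartheta)$.

In A.4, the term $B_n$ allows a bounded amount of relative change in each dyadic block, including jumps. The term $F_n$ allows much more total change, provided it comes in small steps. The convergence required in A.1 is verified under global conditions in Section 2.4.

We use the following known facts. Let $N$ be a real martingale with $N_0=0$ and conditionally square-integrable increments. Write $\langle N\rangle$ and $[N]$ for its predictable and ordinary quadratic variations, and let $\tau,x>0$.

**F.1** $N_n=O(1)+o(\langle N\rangle_n)$ a.s. (Hall and Heyde 1980, Chapter 2).

**F.2** $\mathbb P(\exists n:\ N_n\ge\tau\langle N\rangle_n+x/\tau)\le1/(1+x)$ (Dubins and Savage 1965).

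**F.3** $\mathbb P(\exists n:\ N_n\ge\frac\tau2([N]_n+\langle N\rangle_n)+x/\tau)\le e^{-x}$. This is the maximal inequality for the exponential supermartingale of Bercu and Touati (2008).

**F.4** Under A.2, the process $n^{-1/2}\sum_{k\le nt}\varepsilon_k$ converges weakly to Brownian motion with covariance $\Gamma$, and $\max_{k\le n}|\sum_{i\le k}(\|\varepsilon_i\|^2-\operatorname{tr}\Gamma)|=o_p(n)$ (Hall and Heyde 1980, Chapters 2 and 4). Stopping and Markov's inequality also give $\sum_{k\le n}k^{-\beta}\|\varepsilon_k\|^2=O_p(n^{1-\beta})$ for $0\le\beta<1$.

**F.5** Under A.2 and (4), the martingale strong law makes the last bound almost sure, and gives
$$\lim_{T\to\infty}\limsup_n\ n^{-1}\sum_{k\le n}\|\varepsilon_k\|^21\{\|\varepsilon_k\|>T\}=0\quad\text{a.s.}$$
Also, $\limsup_n(2n\log\log n)^{-1/2}\sum_{k\le n}u^T\varepsilon_k=(u^T\Gamma u)^{1/2}$ a.s. for each $u$. This is the law of Stout (1970), applied after truncation at $k^\beta$ with $1/p<\beta<1/2$. The case $u^T\Gamma u=0$ follows from F.3.

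**F.6** Suppose nonnegative adapted sequences satisfy $\mathbb E_{n-1}X_n\le X_{n-1}-d_{n-1}+e_{n-1}$, with $\sum e_n<\infty$ a.s. Then $X_n$ converges and $\sum d_n<\infty$ a.s. (Robbins and Siegmund 1971).

### 2.2 Behavior of the Fast Timescale Iterates

A bound on $\|\Delta_n\|$ alone is governed by the largest step size, and is too crude in the other directions. We therefore study

$$\mathcal U_n=\sum_{k=1}^n\frac{\Delta_k^T|M_k|\Delta_k}{\sqrt k},\qquad \mathcal V_n=\max_{1\le k\le n}\frac{\|M_k\Delta_k\|^2}{\sqrt k},\qquad \rho_n=\sum_{k=1}^n\frac{\|r_k\|}{k^{1/4}}.$$

**Theorem 1** Under A.1–A.5,
$$\mathcal U_n=O_p(\sqrt n),\qquad \mathcal V_n=o_p(\sqrt n),\qquad \rho_n=o_p(n^{1/4}).$$
In particular, $n^{-1}\sum_{k\le n}\Delta_k^T|M_k|\Delta_k=O_p(1)$. If (4) also holds, then $\mathcal U_n+\mathcal V_n+\rho_n^2=o(\sqrt n\log\log n)$ a.s.

The proof needs two lemmas. For $M\in\mathcal S_K$, the eigenvalues of $A=M^{-1}H$ have positive real parts, so we may define the inner products

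$$U_M(x,y)=\int_0^\infty\langle e^{-tA}x,e^{-tA}y\rangle\,dt,\qquad V_M(x,y)=\int_0^\infty t\,\langle e^{-tA}x,e^{-tA}y\rangle\,dt .$$

Write $U_M(x)=U_M(x,x)$ and $V_M(x)=V_M(x,x)$.

Lyapunov functions of a frozen system are a classical tool (Desoer 1969). The bounds (7) below are versions of known finite-dimensional facts (Kreiss 1962; Boyd and Doyle 1987). What we need in addition is control, uniform in the condition number, of how $U_M$ and $V_M$ change with $M$.

**Lemma 1** Let $M\in\mathcal S_K$. The following hold with constants depending only on $K$, $H$ and $q$.

(i) $U_M(x)\asymp x^T|M|x$ and $V_M(x)\asymp\|Mx\|^2$.

(ii) $2U_M(x,Ax)=\|x\|^2$ and $2V_M(x,Ax)=U_M(x)$.

(iii) $|U_M(x,M^{-1}w)|\le C\|x\|\|w\|$.

(iv) If $M'=M+F|M|^{1/2}+BM$ also belongs to $\mathcal S_K$, then
$$U_{M'}(x)^{1/2}\le(1+C\|B\|)\,U_M(x)^{1/2}+C\|F\|\,\|x\|,$$
$$V_{M'}(x)^{1/2}\le(1+C\|B\|)\,V_M(x)^{1/2}+C\|F\|\,U_M(x)^{1/2}.$$

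*Proof.* Let $T=i\omega M+H$ with $\omega$ real. For complex $x$ we have $\|x\|\le K\|Tx\|$, and hence $|\omega|\|Mx\|\le C\|Tx\|$. With the triangle inequality this gives $T^*T\asymp I+\omega^2M^TM$. The same argument for $T^*$ gives $TT^*\asymp I+\omega^2MM^T$.

The function $G(t)=e^{-tA}M^{-1}$, $t\ge0$, has Fourier transform $T^{-1}$. Invert the two comparisons, integrate over $\omega$, and apply Plancherel's identity to obtain
$$\int_0^\infty GG^T\,dt\asymp|M|^{-1},\qquad \int_0^\infty G^TG\,dt\asymp|M^T|^{-1}. \tag{5}$$
Since $e^{-tA}x=G(t)Mx$ and $M^T|M^T|^{-1}M=|M|$, the first half of (i) follows. Conjugating (5) and taking traces gives
$$\int_0^\infty\big\||M|^{1/2}G\big\|^2dt\le C,\qquad \int_0^\infty\big\|G\,|M^T|^{1/2}\big\|^2dt\le C. \tag{6}$$

By the singular value decomposition, $M=|M^T|^{1/2}O|M|^{1/2}$ with $O$ orthogonal. We also have $G(2t)=G(t)MG(t)$ and $e^{-tA}=I-\int_0^tG(u)H\,du$. Hence (6) and Cauchy–Schwarz yield
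$$\int_0^\infty\|G\|\,dt\le C,\qquad \sup_{t\ge0}\|e^{-tA}\|\le C. \tag{7}$$
This proves (iii), because $U_M(x,M^{-1}w)=\int\langle e^{-tA}x,G(t)w\rangle\,dt$.

By Fubini's theorem and (6),
$$V_M(x)=\int_0^\infty U_M(e^{-tA}x)\,dt\asymp\int_0^\infty\big\||M|^{1/2}e^{-tA}x\big\|^2dt\le C\|Mx\|^2 .$$
Conversely, $H^{-1}Mx=A^{-1}x=2\int_0^\infty G(t)Me^{-tA}x\,dt$. Factoring $M$ as above and using (6) bounds the norm of this vector by $CV_M(x)^{1/2}$. This completes (i). Applying (i) to the columns of $M^{-1}$ also gives $\int t\|G\|^2dt\le C$.

Part (ii) follows by integrating $\frac d{dt}\|e^{-tA}x\|^2$ against $1$ and against $t$.

For (iv), let $A',G'$ correspond to $M'$, and put $y(t)=e^{-tA}x$. Since $A-A'=M'^{-1}(M'-M)A$, variation of constants gives
$$e^{-tA'}x-y(t)=(G'*\psi)(t),\qquad \psi=F|M|^{1/2}Ay+BHy .$$
Write $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L^1(0,\infty)$ and $L^2(0,\infty)$. Young's inequality, together with $\sqrt t\le\sqrt{t-u}+\sqrt u$ and the bounds on $\|G'\|_1$ and $\|\sqrt t\,G'\|_2$, shows that
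$$\|G'*\psi\|_2\le C\|\psi\|_2,\qquad \|\sqrt t\,(G'*\psi)\|_2\le C\big(\|\psi\|_1+\|\sqrt t\,\psi\|_2\big). \tag{8}$$

Put $\phi(t)=\||M|^{1/2}Ay(t)\|$. The identities $Ay(t)=G(t)Hx$ and $Ay(2t)=G(t)Hy(t)$, with (6), give
$$\|\phi\|_2\le C\|x\|,\qquad \|\phi\|_1\le CU_M(x)^{1/2}.$$
By (i), $\phi$ is comparable to the nonincreasing function $U_M(e^{-tA}Ax)^{1/2}$. Thus $t\phi(t)\le C\|\phi\|_1$, and so $\|\sqrt t\,\phi\|_2\le C\|\phi\|_1$. Finally,
$$\|y\|_2=U_M(x)^{1/2},\qquad \|\sqrt t\,y\|_2=V_M(x)^{1/2},\qquad \|y\|_1\le C\|Mx\|\le CV_M(x)^{1/2}.$$
Substituting these bounds into (8) and using the triangle inequality proves (iv). □

Now fix a nonrandom $K$. Whenever $M_k\in\mathcal S_K$, write $U_k=U_{M_k}(\Delta_k)$ and $V_k=V_{M_k}(\Delta_k)$. Put
$$a_k=\|F_k\|^2+\|B_k\|,\qquad \lambda_k=\|\Lambda_{k-1}\|+\|\Lambda_k\|.$$

**Lemma 2** Assume A.1 and A.4. There are a nonrandom $C_0$ and predictable vectors $\xi_k,\zeta_k$, with $\|\xi_k\|\le C_0\|\Delta_{k-1}\|$ and $\|\zeta_k\|\le C_0\|M_{k-1}\Delta_{k-1}\|$, that have the following property. On the event that $M_k\in\mathcal S_K$ and $\|\Lambda_k\|\le K$ eventually, we have for all large $k$
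$$V_k\le e^{C_0a_k}\Big(V_{k-1}-\tfrac12U_{k-1}+\zeta_k^T\varepsilon_k+C_0\big(1+\|\varepsilon_k\|^2+V_{k-1}^{1/2}\|r_k\|\big)\Big). \tag{9}$$
If also $\lambda_k\to0$, then for all large $k$
$$U_k\le e^{C_0a_k}\Big(U_{k-1}-\tfrac12\|\Delta_{k-1}\|^2+\xi_k^T\varepsilon_k+C_0\lambda_k\|\varepsilon_k\|^2\Big). \tag{10}$$

*Proof.* Abbreviate $M=M_{k-1}$, $x=\Delta_{k-1}$, $f=\|F_k\|$ and $b=\|B_k\|$. Define $\xi_k$ and $\zeta_k$ by
$$\xi_k^Tw=-2U_M(x,M^{-1}w),\qquad \zeta_k^Tw=-2V_M(x,M^{-1}w),$$
and set both to zero if $M\notin\mathcal S_K$. They are predictable, and Lemma 1(i) and (iii) give their bounds.

First take the step with the previous gain: let $y=x-M^{-1}\tilde h_k$. By Lemma 1(i), $U_M(M^{-1}w)\le C\|M^{-1}\|\|w\|^2$ and $V_M(M^{-1}w)\le C\|w\|^2$. Expanding the squares and using Lemma 1(ii), we get
$$\begin{aligned}U_M(y)&\le U_{k-1}-\|x\|^2+\xi_k^T(\varepsilon_k+r_k)+C\lambda_k\|\tilde h_k\|^2,\\ V_M(y)&\le V_{k-1}-U_{k-1}+\zeta_k^T(\varepsilon_k+r_k)+C\|\tilde h_k\|^2.\end{aligned} \tag{11}$$

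Next change the gain. We have $\Delta_k=y+M_k^{-1}w$, where $w=(M_k-M)M^{-1}\tilde h_k$. Since $\||M|^{1/2}M^{-1}\|=\|M^{-1}\|^{1/2}$, we have $\|w\|\le C(f+b)\|\tilde h_k\|$. Also,
$$\|y\|\le\|x\|+C\lambda_k^{1/2}\|\tilde h_k\|,\qquad U_M(y)^{1/2}\le U_{k-1}^{1/2}+C\|\tilde h_k\|.$$
Lemma 1(iv), applied to $y$, therefore gives
$$\begin{aligned}U_k^{1/2}&\le(1+Cb)\,U_M(y)^{1/2}+Cf\|x\|+C(f+b)\lambda_k^{1/2}\|\tilde h_k\|,\\ V_k^{1/2}&\le(1+Cb)\,V_M(y)^{1/2}+CfU_{k-1}^{1/2}+C(f+b)\|\tilde h_k\|.\end{aligned}$$
For a suitable $C_0$ we have $(1+Cb)^2+4C^2f^2+C^2(f+b)^2\le e^{C_0a_k}$. By Cauchy–Schwarz,
$$U_k\le e^{C_0a_k}\big(U_M(y)+\tfrac14\|x\|^2+\lambda_k\|\tilde h_k\|^2\big),\qquad V_k\le e^{C_0a_k}\big(V_M(y)+\tfrac14U_{k-1}+\|\tilde h_k\|^2\big).$$

Insert (11). By A.1, $x\to0$, $\|r_k\|=o(1)\|x\|$, and eventually $\|\tilde h_k\|^2\le C\|x\|^2+2\|\varepsilon_k\|^2$. This gives (9). If $\lambda_k\to0$, then eventually $|\xi_k^Tr_k|+C\lambda_k\|x\|^2\le\frac14\|x\|^2$, which gives (10). □

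*Proof of Theorem 1.*

**Step 1: removing the factors $e^{C_0a_k}$.** For an integer $J\ge1$, let $p_0=1$ and $p_k=\min\{1,\ p_{k-1}(1+1/k)^Je^{-C_0a_k}\}$. Then
$$p_k=\min_{0\le j\le k}\Big(\frac{k+1}{j+1}\Big)^J\exp\Big(-C_0\sum_{j<i\le k}a_i\Big).$$
By A.4, the sum is at most a random multiple of $1+\log\frac{k+1}{j+1}$. So on almost every path, $\inf_kp_k>0$ for all large $J$.

Consider the event that $\inf_k p_k>0$ and that $M_k\in\mathcal S_K$ and $\|\Lambda_k\|\le K$ eventually. As $K$ and $J$ range over the positive integers, these events cover almost all paths. It therefore suffices to work on one of them. From now on $C$ may be random, but it does not depend on time.

Both (9) and (10) have the form
$$W_k\le e^{C_0a_k}\big(W_{k-1}-\tfrac12D_{k-1}+\chi_k^T\varepsilon_k+c_k\big),$$
with $\chi_k$ predictable and $c_k\ge0$. In both cases $0\le W_k\le C\|M_k\|D_k$, by Lemma 1(i). For $\theta>0$ put
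$$\pi_k=p_k(k+1)^{-\theta},\qquad w_k=\pi_{k-1}(1+1/k)^J .$$
The weight $w_k$ is predictable, $w_k\asymp\pi_k\asymp k^{-\theta}$, and $\pi_ke^{C_0a_k}\le w_k$. Since $\|M_k\|=o(k)$, eventually
$$(w_k-\pi_{k-1})W_{k-1}\le(J/k)\,w_kW_{k-1}\le\tfrac14w_kD_{k-1}.$$
Consequently, beyond a random index $n_0\ge1$,
$$\pi_kW_k+\tfrac14w_kD_{k-1}\le\pi_{k-1}W_{k-1}+w_k\chi_k^T\varepsilon_k+w_kc_k. \tag{12}$$

**Step 2: the nonlinear remainder.** Take $\theta=(\eta-1)/(2\eta)$, and let $S_n=\sum_{k\le n}k^{-\theta}\|\Delta_{k-1}\|^2$. Under A.5(b), summation by parts gives $S_n=o(n^\theta)$ a.s.

Under A.5(a), sum (12) for the recursion (10). The martingale term has predictable variation at most $CS_n$, so by F.1 it is $O(1)+o(S_n)$. Thus
$$S_n\le C\Big(1+\sum_{k\le n}k^{-\theta}\lambda_k\|\varepsilon_k\|^2\Big).$$
Here $k^{-\theta}\lambda_k=o(k^{\theta-1})$, so F.4 gives $S_n=o_p(n^\theta)$.

In either case, A.1 and Hölder's inequality yield
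$$\rho_n\le C\big(1+S_n^{\eta/2}n^{(2-\eta)/4}\big)=o_p(n^{1/4}).$$
Under (4), F.5 makes this an almost sure estimate.

**Step 3: tightness.** Sum (12) for the recursion (9), with $\theta=1/2$. Put $N_n=\sum_{k\le n}w_k\zeta_k^T\varepsilon_k$ and $N_n^*=\max_{k\le n}|N_k|$. For $n_0\le j\le k\le n$,
$$\frac{V_k}{\sqrt k}+\sum_{j\le i<k}\frac{U_i}{\sqrt i}\le C\Big(\frac{V_j}{\sqrt j}+N_n^*+\sum_{j<i\le k}\frac{1+\|\varepsilon_i\|^2}{\sqrt i}+\mathcal V_n^{1/2}\rho_n\Big). \tag{13}$$
Take $j=n_0$ and use Lemma 1(i), noting that $U_n\le C\|\Lambda_n\|V_n\le CV_n$. After absorbing the last term by the arithmetic-geometric mean inequality, we obtain
$$\mathcal U_n+\mathcal V_n\le C\Big(N_n^*+\sum_{i\le n}\frac{1+\|\varepsilon_i\|^2}{\sqrt i}+\rho_n^2\Big). \tag{14}$$

We have $\|Mx\|^2\le\|M\|\,x^T|M|x$ and $\max_{k\le n}\|M_k\|/\sqrt k=o(\sqrt n)$. Therefore
$$\langle N\rangle_n\le C\sum_{k\le n}k^{-1}\|M_{k-1}\Delta_{k-1}\|^2\le C+o(\sqrt n)\,\mathcal U_n. \tag{15}$$
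Fact F.2, applied to $\pm N$ with $\tau=n^{-1/2}$, gives $N_n^*\le o(1)\,\mathcal U_n+O_p(\sqrt n)$. By (14), F.4 and Step 2, it follows that $\mathcal U_n+\mathcal V_n=O_p(\sqrt n)$.

Now (15) gives $\langle N\rangle_n=o_p(n)$. Apply F.2 again, with $\tau=Ln^{-1/2}$ and $x=\sqrt L$ for arbitrarily large $L$. This shows that $N_n^*=o_p(\sqrt n)$.

**Step 4: $\mathcal V_n=o_p(\sqrt n)$.** Fix $\delta\in(0,1/4)$ and let $m=\lceil\delta n\rceil$. For $2m<k\le n$, choose $j\in(k-m,k]$ to minimize $V_j/\sqrt j$. A minimum is at most an average, so
$$V_j/\sqrt j\le Cm^{-1}\max_{i\le n}\|M_i\|\ \mathcal U_n=o_p(\sqrt n).$$
By F.4, the sum on the right of (13) is at most $m^{-1/2}(Cm+o_p(n))$, uniformly in $k$. Hence
$$\mathcal V_n\le\mathcal V_{2m}+C\sqrt m+o_p(\sqrt n),$$
where $C$ does not depend on $\delta$. The sequence $\mathcal V_{2m}/\sqrt m$ is tight by Step 3. Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

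**Step 5: the almost sure bound.** Assume (4). Split $[N]_n$ according to whether $\|\varepsilon_k\|\le T$, and use (15):
$$[N]_n\le CT^2\big(1+o(\sqrt n)\,\mathcal U_n\big)+C(1+\mathcal V_n)\sum_{k\le n}k^{-1/2}\|\varepsilon_k\|^21\{\|\varepsilon_k\|>T\}.$$
Since $T$ is arbitrary, F.5 and summation by parts give
$$[N]_n+\langle N\rangle_n=o(\sqrt n)\,(1+\mathcal U_n+\mathcal V_n)\quad\text{a.s.}$$
Fix an integer $L\ge1$. Apply F.3 to $\pm N$, with $\tau=L2^{-j/2}$ and $x=2\log j$, and use the Borel–Cantelli lemma. Choosing $j$ with $2^{j-1}<n\le2^j$, we get for all large $n$
$$N_n^*\le o(1)(1+\mathcal U_n+\mathcal V_n)+3L^{-1}\sqrt n\log\log n .$$
The other terms on the right of (14) are $O(\sqrt n)$ a.s. Substituting and letting $L\to\infty$ completes the proof. □

### 2.3 Weak and Strong Convergence of the Slow Timescale Iterates

We can now prove the main result. The error of the efficient linear approximation is
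$$R_n=n(Y_{n-1}-z^*)+H^{-1}\sum_{k=1}^n\varepsilon_k .$$

**Theorem 2** Suppose A.1–A.5 hold.

(i) $\sqrt n\,(Y_n-z^*)=O_p(1)$.

(ii) If (3) holds, then $\max_{k\le n}\|R_k\|=o_p(\sqrt n)$. The process $n^{-1/2}\sum_{0\le k<\lfloor nt\rfloor}\Delta_k$, $0\le t\le1$, converges weakly to Brownian motion with covariance $\Sigma$. In particular,
$$\sqrt n\,(Y_n-z^*)\xrightarrow{D}\mathcal N(0,H^{-1}\Gamma H^{-T}).$$

(iii) If (4) holds, with or without (3), then $R_n=o(\sqrt{n\log\log n})$ a.s. For every $u\in\mathbb R^q$,
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ u^T(Y_n-z^*)=\sqrt{u^T\Sigma u}\quad\text{a.s.}$$

*Proof.* We start from the usual summation by parts, as do Hashemi and Pasupathy (2012) and An and Huo (2026a). By (1),
$$M_k\Delta_k-M_{k-1}\Delta_{k-1}=(M_k-M_{k-1})\Delta_{k-1}-H\Delta_{k-1}-\varepsilon_k-r_k .$$
Summing over $k$ gives
$$HR_n=M_0\Delta_0-M_n\Delta_n-\sum_{k\le n}r_k+\sum_{k\le n}(M_k-M_{k-1})\Delta_{k-1}. \tag{16}$$

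Split the last sum according to A.4, and put $\mathcal E_n=\sum_{k\le n}k^{1/2}\|F_k\|^2$. Summing over dyadic blocks shows that $\sum_{k\le n}k^{1/4}\|B_k\|=O(n^{1/4})$ and $\mathcal E_n=O(\sqrt n)$. Under (3), it shows that $\mathcal E_n=o(\sqrt n)$.

Apart from the term $k=1$, the $B_k$ terms contribute at most $Cn^{1/4}\mathcal V_n^{1/2}$. By Cauchy–Schwarz, the $F_k$ terms contribute at most $(\mathcal E_n\mathcal U_n)^{1/2}$. Thus
$$\max_{k\le n}\|R_k\|\le C\Big(1+n^{1/4}\mathcal V_n^{1/2}+n^{1/4}\rho_n+(\mathcal E_n\mathcal U_n)^{1/2}\Big).$$
By Theorem 1, the right side is $O_p(\sqrt n)$. It is $o_p(\sqrt n)$ under (3), and it is $o(\sqrt{n\log\log n})$ a.s. under (4). The remaining assertions follow from F.4 and F.5. □

### 2.4 Derivative Estimates and Self-Tuned Gains

We first return to estimated Jacobians.

**Corollary 1** Assume A.1 and A.2. Let $\Lambda_n=\gamma_n\bar H_n^{-1}$, with $\gamma_n>0$ and $\bar H_n$ adapted. Suppose that, almost surely, $n\gamma_n\to\infty$, $\gamma_n=o(n^{-1/\eta})$, and
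$$\limsup_n\|\bar H_nH^{-1}-I\|<1,\qquad \sup_n\sum_{n<k\le2n}\|\Lambda_k^{-1}\Lambda_{k-1}-I\|<\infty .$$
Then Theorem 2(ii) applies, and so does Theorem 2(iii) under (4).

*Proof.* These are approximate Newton gains, so A.3 holds. Both $\bar H_n$ and $\bar H_n^{-1}$ are bounded, which gives A.5(a). For A.4 and (3), take $F_k=0$ and $B_k=\Lambda_k^{-1}\Lambda_{k-1}-I$. □

For example, let $\gamma_n=n^{-\alpha}$ with $1/\eta<\alpha<1$, and let $\bar H_n=n^{-1}\sum_{k\le n}\hat H_k\to H$. Then $\|B_k\|\le C(1+\|\hat H_k\|)/k$, so it suffices that $\sum_{k\le n}\|\hat H_k\|=O(n)$. The observations $\hat H_k$ and $\tilde h_k$ may come from the same simulation run.

**Remark 1 (the theorem of Hashemi and Pasupathy).** We read their consistency assumption and the limit in their C.5(a) almost surely. We read their drift condition C.4 in conditional mean, and add the Lindeberg condition needed for the martingale limit theorem they invoke.

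Their inequality (4) and fact F.6 then give $Z_n\to z^*$. Their C.5(a) gives $B_k=O(1/k)$ and, on taking determinants, regular variation of $\gamma_n$ with index $-\alpha$. With their C.5(b), this yields $n\gamma_n\to\infty$ and $\gamma_n=o(n^{-1/\min(\eta,2)})$. So their Theorem 2 is a case of Corollary 1.

Convergence in probability in C.5(a), as printed, is not enough. Take $q=1$, $h(z)=z$, $Z_0=0$ and independent standard normal noise. Let $\delta_k=1/\log(k+9)$, let $\chi_k$ be independent Bernoulli($\delta_k$) variables, independent of the noise, and set
$$\Lambda_k=k^{-2/3}(1+\delta_k\chi_k\operatorname{sign}Z_{k-1}).$$
The implied derivative estimate is consistent, and C.5(a) holds in probability. The second and fourth moment recursions give $\mathbb EZ_k^2\asymp k^{-2/3}$ and $\mathbb EZ_k^4=O(k^{-4/3})$, so $\mathbb E|Z_k|\asymp k^{-1/3}$. Multiplying (1) by $k^{2/3}$, summing by parts and centering the $\chi_k$ gives
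$$\sum_{k\le n}Z_{k-1}=-\sum_{k\le n}\delta_k^2|Z_{k-1}|+O_p(\sqrt n).$$
By the Minkowski and Paley–Zygmund inequalities, the sum on the right exceeds a constant multiple of $n^{2/3}/\log^2n$ with probability bounded away from zero. So $\sqrt n\,Y_n$ is not tight.

**Remark 2 (the condition of An and Huo).** Let $H\succ0$ and $\Lambda_n=n^{-\alpha}P_n$, with $P_n$ symmetric and $P_n\asymp I$. Then A.3 holds, and we may take $B_k=O(1/k)$ and $\|F_k\|\le Ck^{\alpha/2}\|P_k^{-1}-P_{k-1}^{-1}\|$. Their condition $\beta>(1+\alpha)/2$ therefore implies (3).

The next two results involve no prescribed step-size sequence. Both use the identity, valid for symmetric $M_k$,
$$\Delta_k^TM_k\Delta_k=\Delta_{k-1}^TM_k\Delta_{k-1}-2\Delta_{k-1}^T\tilde h_k+\tilde h_k^T\Lambda_k\tilde h_k. \tag{17}$$

**Corollary 2** Assume A.1, A.2 and $H+H^T\succ0$. Let the $M_n$ be symmetric, with $0\prec M_{n-1}\preceq M_n$ and $\|\Lambda_n\|=o(n^{-1/\eta})$ a.s.

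(i) If $\|M_n-M_{n-1}\|=O(1/\log n)$ a.s., then A.3–A.5 hold.

(ii) If $\|M_n-M_{n-1}\|=o(1/\log n)$ a.s., then (3) also holds, and the average is efficient.

The convergence required in A.1 is automatic if, for nonrandom $\mu>0$, $a>1/2$ and $C$, and for all $z$ and $n$,
$$(z-z^*)^Th(z)\ge\mu\|z-z^*\|^2,\qquad \mathbb E_{n-1}\|\tilde h_n\|^2\le C(1+\|\Delta_{n-1}\|^2),$$
$$\|\Lambda_n\|\le Cn^{-a},\qquad \|M_n-M_{n-1}\|\le C/\log(n+1).$$

*Proof.* The gains are symmetric, so A.3 holds. Since $\|M_n\|=O(n/\log n)$, so does A.5(a).

Put $D_k=M_k-M_{k-1}\succeq0$, and take $B_k=0$ and $F_k=D_kM_{k-1}^{-1/2}$. The matrix $X_k=M_{k-1}^{-1/2}D_kM_{k-1}^{-1/2}$ eventually has norm at most one. From then on,
$$\|F_k\|^2\le\|D_k\|\,\|X_k\|\le2\|D_k\|\,(\log\det M_k-\log\det M_{k-1}).$$
The log-determinants telescope, as in Lai and Wei (1982). Hence
$$\sum_{n<k\le2n}\|F_k\|^2\le C\log n\max_{n<k\le2n}\|D_k\|,$$
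which proves (i) and (ii).

Under the global conditions, (17) gives $\mathbb E_{k-1}\Delta_k^TM_k\Delta_k\le\Delta_{k-1}^TM_{k-1}\Delta_{k-1}+Ck^{-a}$ for large $k$. By F.6, $k^{-1/2}\Delta_k^TM_k\Delta_k$ converges. Thus $\|\Delta_k\|^2=O(k^{1/2-a})\to0$ a.s. □

Now consider full-matrix AdaGrad (Duchi, Hazan, and Singer 2011). We use an exponent above $1/2$, as Li and Orabona (2019) do for scalar and diagonal gains. For constants $c,\delta>0$, let
$$Q_n=\delta I+\sum_{k\le n}\tilde h_k\tilde h_k^T,\qquad \Lambda_n=c\,Q_n^{-\alpha}. \tag{18}$$
This gain uses the current observation, and involves no truncation or growing ridge term.

**Corollary 3** Let $h=\nabla g$ be Lipschitz, where $g(z)\to\infty$ as $\|z\|\to\infty$. Suppose that $z^*$ is the only zero of $h$, and that the expansion in A.1 holds with $H\succ0$. Assume A.2, and that $\|\tilde h_n\|\le L$ for a constant $L$. If $1/\eta<\alpha<1$, then all conclusions of Theorem 2 hold for (18), whatever the rank of $\Gamma$.

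*Proof.* The factor $c$ affects only constants, so take $c=1$. For $\beta>0$ with $\beta\ne1$, concavity of $Q\mapsto\operatorname{tr}Q^{1-\beta}/(1-\beta)$ gives the standard AdaGrad estimate
$$\sum_{k\le n}\tilde h_k^TQ_k^{-\beta}\tilde h_k\le\frac{\operatorname{tr}Q_n^{1-\beta}-\operatorname{tr}Q_0^{1-\beta}}{1-\beta}. \tag{19}$$
The right side is bounded for $\beta>1$ and is $O(n^{1-\beta})$ for $\beta<1$.

*Convergence.* Powers in $(0,1)$ are operator monotone, so $\Lambda_k\preceq\Lambda_{k-1}$. Since $h$ is Lipschitz and $\|h(Z_{k-1})\|\le L$,
$$g(Z_k)\le g(Z_{k-1})-h(Z_{k-1})^T\Lambda_{k-1}\tilde h_k+L^2\operatorname{tr}(\Lambda_{k-1}-\Lambda_k)+C\,\tilde h_k^TQ_k^{-2\alpha}\tilde h_k .$$
The sums of the last two terms are bounded by a constant. By F.6, $g(Z_k)$ converges and $\sum k^{-\alpha}\|h(Z_{k-1})\|^2<\infty$. So the iterates are bounded, and a subsequence tends to $z^*$. Since $z^*$ is the unique minimizer of $g$, the whole sequence tends to $z^*$.

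*Variation.* With $c_\alpha=\sin(\pi\alpha)/\pi$, the integral formula for a fractional power and the resolvent identity give
$$M_k-M_{k-1}=c_\alpha\int_0^\infty t^\alpha(Q_k+t)^{-1}\tilde h_k\tilde h_k^T(Q_{k-1}+t)^{-1}dt .$$
Use $\|(Q_k+t)^{-1}\tilde h_k\|\le L/t$, and expand the other factor in an eigenbasis of $Q_{k-1}$. Since $c_\alpha\int_0^\infty t^{\alpha-1}(\sigma+t)^{-1}dt=\sigma^{\alpha-1}$, we obtain, for $\nu\ge0$,
$$\|(M_k-M_{k-1})Q_{k-1}^{-\nu}\|\le L\sqrt q\,\|Q_{k-1}^{\alpha-1-\nu}\tilde h_k\|. \tag{20}$$

Take $B_k=0$. With $\nu=\alpha/2$, (20) says that $\|F_k\|^2\le Cv_k$, where $v_k=\tilde h_k^TQ_{k-1}^{\alpha-2}\tilde h_k$. Now $\|Q_{k-1}^{-1}Q_k\|\le1+L^2/\delta$, so $Q_{k-1}^{-2}\preceq CQ_k^{-2}$. Operator monotonicity gives $Q_{k-1}^{\alpha-2}\preceq CQ_k^{\alpha-2}$. By (19), $\sum v_k<\infty$, which proves A.4 and (3).

*Size.* Taking $\nu=0$ in (20) and applying Hölder's inequality gives
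$$\|M_k-M_{k-1}\|^2\le Cv_k^{(2-2\alpha)/(2-\alpha)}\to0 .$$
Thus, for some $\mu>0$ and all large $k$, (17) yields
$$\Delta_k^TM_k\Delta_k\le\Delta_{k-1}^TM_{k-1}\Delta_{k-1}-\mu\|\Delta_{k-1}\|^2-2\Delta_{k-1}^T\varepsilon_k+\tilde h_k^TQ_k^{-\alpha}\tilde h_k .$$
Summing, and using F.1 and (19), gives $\sum_{k\le n}\|\Delta_k\|^2=O(n^{1-\alpha})$. Also $\|M_n\|=O(n^\alpha)$ and $\|\Lambda_n\|\le\delta^{-\alpha}$, so A.5(b) holds.

Finally, A.3 holds because the gains are symmetric, and (4) holds because the noise is bounded. □

In this setting $Q_n/n\to\Gamma$ a.s. So if $\Gamma$ is singular and nonzero, the condition number of the gain tends to infinity.

### 2.5 Sharpness of the Variation Condition

The next result shows that $o(1/\log n)$ in Corollary 2(ii) cannot be replaced by $c/\log n$, however small $c$ is. In particular, (3) cannot be dropped from Theorem 2(ii).

**Theorem 3** Let $q=2$, $h(z)=z$ and $Z_0=0$, and let the noise be i.i.d. $\mathcal N(0,I)$. For each $c>0$ there are predictable, symmetric positive definite, nondecreasing $M_n$ satisfying the nonrandom bounds
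$$\|M_n^{-1}\|=O(n^{-2/3}),\qquad \|M_n-M_{n-1}\|\le\frac{c+o(1)}{\log n},$$
for which A.1–A.5 and (4) hold, but the first coordinate of the average satisfies
$$\limsup_n\mathbb P\big(Y_n^{(1)}>0\big)>\tfrac12 .$$
In particular, (2) fails.

*Proof.*

**Construction.** Let $n_j=2^{2^j}$ and $I_j=(n_j,2n_j]$ for $j\ge4$. Set $M_0=I$ and
$$M_k=\begin{pmatrix}l_k&d_k\\ d_k&m_k\end{pmatrix},\qquad l_k=l_{k-1}+\frac c{\log(k+1)}.$$
Outside the blocks $I_j$, let $m_k=\max(m_{k-1},k^{2/3})$ and $d_k=d_{k-1}$. For $k\in I_j$, let
$$m_k=\Big(1+\frac{\log n_j}{8n_j}\Big)m_{k-1},\qquad d_k=d_{k-1}+\tfrac12\sqrt{(l_k-l_{k-1})(m_k-m_{k-1})}\ \operatorname{sign}Z^{(2)}_{k-1}.$$

By induction, $m_{n_j}=n_j^{2/3}$ and $k^{2/3}\le m_k\le k^{19/24}$. It follows that $m_k-m_{k-1}=O(k^{-5/24}\log k)$. Also $l_k\sim ck/\log k$, so $m_k/l_k\to0$.

Each increment of $M_k$ is positive semidefinite, with trace $(c+o(1))/\log k$. By Cauchy–Schwarz, $|d_k|\le\frac12\sqrt{l_km_k}$, and hence $M_k\succeq\frac12\operatorname{diag}(l_k,m_k)$. Corollary 2, with $\eta=2$ and $a=2/3$, gives A.1–A.5.

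**The remainder.** Put $x_k=\sqrt{m_k}\,Z_k^{(2)}$ and $y_k=\sqrt{l_k}\,Z_k^{(1)}$. By Theorem 1,
$$\sum_{k\le n}k^{-1/2}y_k^2=O_p(\sqrt n). \tag{21}$$
By (16) and Theorem 1,
$$R_n^{(1)}=\sum_{k\le n}(l_k-l_{k-1})Z^{(1)}_{k-1}+\sum_{k\le n}(d_k-d_{k-1})Z^{(2)}_{k-1}+o_p(\sqrt n).$$
Since $(l_k-l_{k-1})^2/l_{k-1}=O(1/(k\log k))$, the first sum is $o_p(\sqrt n)$ by (21) and Cauchy–Schwarz. Every term of the second sum is nonnegative. Taking $n=n_j$ and keeping only the block $I_j$, we get
$$R_{2n}^{(1)}\ge(1+o(1))\sqrt{\frac c{32n}}\sum_{k\in I_j}|x_{k-1}|-o_p(\sqrt n). \tag{22}$$

**A lower bound for the sum in (22).** The second row of $\Lambda_k$ is $(e_k,\vartheta_k/m_k)$, where $|e_k|\le(l_km_k)^{-1/2}$ and $1\le\vartheta_k\le4/3$. Given $\mathscr F_{k-1}$, the variable $x_k$ is therefore normal with mean $x_{k-1}+\nu_k$ and variance $s_k^2$, where
$$\nu_k=\Big[\sqrt{m_k/m_{k-1}}\,(1-\vartheta_k/m_k)-1\Big]x_{k-1}-\sqrt{m_k}\,e_kZ^{(1)}_{k-1},\qquad s_k^2=\frac{\vartheta_k^2}{m_k}+m_ke_k^2 .$$
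For large $k$,
$$1\le m_ks_k^2\le2,\qquad m_k|\nu_k|\le2|x_{k-1}|+o(1)|y_{k-1}|,\qquad \tfrac13\le m_k(1-e^{-s_k^2/2})\le1 .$$
We have $\mathbb E_{k-1}\cos x_k=e^{-s_k^2/2}\cos(x_{k-1}+\nu_k)$ and $\cos x\ge1-|x|$. It follows that
$$m_k\big(\mathbb E_{k-1}\cos x_k-\cos x_{k-1}\big)\le-\tfrac13+3|x_{k-1}|+o(1)|y_{k-1}|. \tag{23}$$

Sum (23) over $I_j$. Since $m_k$ is monotone, summation by parts gives $\sum m_k(\cos x_k-\cos x_{k-1})=O(m_{2n})=o(n)$. The martingale sum $\sum m_k(\cos x_k-\mathbb E_{k-1}\cos x_k)$ has variance at most $2nm_{2n}=o(n^2)$. So the left side of (23) sums to $o_p(n)$. By (21), $\sum_{I_j}|y_{k-1}|=O_p(n)$. We conclude that
$$\sum_{k\in I_j}|x_{k-1}|\ge n/9-o_p(n).$$

Now (22) gives $R_{2n}^{(1)}/\sqrt{2n}\ge\sqrt c/72-o_p(1)$ along $n=n_j$. The variable $\sqrt{2n}\,Y_{2n-1}^{(1)}$ equals this ratio plus a standard normal variable. Hence, with $\Phi$ the standard normal distribution function,
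$$\liminf_j\ \mathbb P\big(Y^{(1)}_{2n_j-1}>0\big)\ge\Phi(\sqrt c/72)>\tfrac12 .\qquad\square$$

## 3 CONCLUDING REMARKS

Efficiency of averaged SA does not require a consistent derivative estimator, a predictable gain, or a bounded condition number. For convergent iterates, the conditions of Section 2.1 together with (3) are enough. Theorem 3 shows what can go wrong otherwise: small off-diagonal changes of the gain can turn the fluctuations of a fast direction into bias in a slow one.

The results are asymptotic, and the dimension is fixed. We do not claim that A.3 is necessary. Theorem 3 is a worst-case statement, so particular gains may be efficient without satisfying (3). Corollary 3 does not cover the classical AdaGrad exponent $1/2$.
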